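# Bernstein densities on the circle, torus and sphere via optimal matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

The beta densities that make up a Bernstein polynomial are the laws of uniform order statistics, which explains why their use on the circle has required a cut. This paper replaces sorting by least squares matching to $k$ distinct nodes. On any finite product of spheres, this gives $k$ continuous densities whose average is uniform. Firstly, it is shown that the matched uniform sample is jointly log-concave in normal coordinates. On the circle with equally spaced nodes, the densities are cardinal B-splines with explicit trigonometric moments. Secondly, we deduce that, in the matching of two independent uniform samples, the length of an edge has stretched exponential tails on the scale of its root mean square, uniformly in $k$. This matching therefore has the optimal order of expected $p$'th power cost for every finite $p\ge2$, and its longest edge is optimal up to a power of $\log k$. Finally, we estimate twice continuously differentiable densities. The kernel rate is attained on the circle and, after averaging over random nodes, in dimension at least three. A logarithmic factor is lost in dimension two.

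## 1. Introduction

Directional data are observations on a circle (wind directions, times of day), on a sphere (astronomical or palaeomagnetic directions) or on a product of such spaces, such as the torus (pairs of angles in a protein). See e.g. Mardia and Jupp (1999). None of these spaces has a natural first or last point.

Non-parametric density estimation for such data is usually based on kernels, as in Hall et al. (1987). On an interval, an alternative going back to Vitale (1975) is a Bernstein polynomial, that is a mixture of the beta densities $\beta(\cdot\mid j,k-j+1)$, $j=1,\dots,k$. These densities are log-concave, each is concentrated about its own point, and their average is uniform. Carnicero et al. (2018) carried them to the circle by cutting it at an origin chosen so that the two ends of the fitted density meet. They obtained a mean squared error bound of order $n^{-2/3}$, and asked for extensions to the sphere, to the torus and to copulas. Later proposals for the circle replace the beta densities by trigonometric kernels, see Binette and Guillotte (2018) and Klar et al. (2024).

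In this paper, we keep the probabilistic meaning of the beta densities instead. The $j$'th of them is the law of the $j$'th smallest of $k$ uniform variables, and sorting a sample is the same as matching it to $k$ increasing nodes by least squares. Matching needs no cut and makes sense on any product of spheres. We define the $j$'th Bernstein density to be the law of the point matched to the $j$'th node.

Our main objective is to show that the properties of the beta densities survive. Theorem 2.3 states that, for any distinct nodes, the matched uniform sample is log-concave in normal coordinates. Theorem 2.6 identifies the densities on the circle, for equally spaced nodes, as B-splines. Theorem 2.10 gives concentration. If the nodes are a second, independent uniform sample, $\Delta$ is the distance from a node to its partner and $h_k^2=E[\Delta^2]$, then

$$P(\Delta>th_k)\le C\exp(-ct^\gamma)\qquad\text{for every }0<\gamma<1/2,$$

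with constants that do not depend on $k$.

Ranks based on optimal transport are due to Chernozhukov et al. (2017). Hallin et al. (2024) developed them on spheres and proved their uniform consistency. The size of $h_k$ has been studied since Ajtai et al. (1984), but less is known about the individual edges of the least squares matching. In dimension $d$, the usual passage from mean square to maximum gives a bound of order $h_k^{2/(d+2)}$, see Bouchitté et al. (2007) and Ambrosio, Glaudo and Trevisan (2019). On the ordinary sphere this is $(\log k/k)^{1/4}$, whereas Theorem 2.10 gives $k^{-1/2}$ times a power of $\log k$.

In flat space, displacement bounds of the right order come from the large-scale regularity theory of Goldman et al. (2021) for the Monge–Ampère equation. We know of no such bounds on the sphere, and our argument uses no regularity theory. Its geometric input is a convexity property found by Kim and McCann (2012), which Figalli et al. (2011) related to convexity of the set of transport potentials. Log-concavity of uniform order statistics on an interval is classical, but we have not found Theorem 2.3 or Theorem 2.6 in the literature.

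Section 2 defines the densities and proves these three theorems. Section 3 applies them to density estimation, Section 4 gives examples, including directional copulas, and Section 5 discusses limitations and extensions.

## 2. Bernstein densities for directional variables

Let $M$ be a finite product of unit spheres, circles included, with the product Riemannian metric. Write $d$ for its dimension, $\rho$ for the geodesic distance, $B(z,r)$ for a closed ball and $\lambda$ for the uniform probability distribution. Densities on $M$ are taken with respect to $\lambda$. The isometries of $M$ act transitively, and $\lambda$ is the only probability distribution that they preserve.

The positive constants $c$ and $C$ may change from line to line but never depend on $k$. We have

$$(2.1)\qquad cr^d\le\lambda(B(z,r))\le Cr^d\quad\text{for }0<r\le\operatorname{diam}M.$$

Consequently, a $\delta$-separated subset of a ball of radius $R$ has at most $C(1+R/\delta)^d$ points.

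Let $k\ge2$ and fix distinct nodes $y_1,\dots,y_k\in M$. An *optimal matching* of points $x_1,\dots,x_k$ to the nodes is a permutation $\tau$ minimizing $\sum_i\rho(x_i,y_{\tau(i)})^2$. Let $U_1,\dots,U_k$ be independent with law $\lambda$, and let $Z_j$ be the one that is matched to $y_j$. The *Bernstein densities* of order $k$ are

$$b_j(\theta)=k\,P(\theta\text{ is sent to }y_j\text{ in the optimal matching of }\theta,U_2,\dots,U_k).$$

The same definition on $[0,1]$, with increasing nodes, gives $b_j=\beta(\cdot\mid j,k-j+1)$. The following lemma shows that no continuity condition has to be imposed on $M$.

**2.1. Lemma.** *These optimal matchings are almost surely unique. The function $b_j$ is continuous, it is the density of $Z_j$, and*

$$(2.2)\qquad \frac1k\sum_{j=1}^kb_j(\theta)=1\quad\text{for all }\theta\in M.$$

*Proof.* Fix $\theta$. Two different permutations disagree in at least two places, so they send some $U_i$, $i\ge2$, to different nodes $y$ and $y'$. Given the other points, equality of their costs confines $U_i$ to a level set of $x\mapsto\rho(x,y)^2-\rho(x,y')^2$. Outside a closed null set, this function is smooth with gradient $2(\exp_x^{-1}y'-\exp_x^{-1}y)\ne0$. Its level sets are therefore null, which proves uniqueness and (2.2).

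A unique optimal permutation remains optimal when $\theta$ moves slightly, so continuity follows by dominated convergence. Finally, by exchangeability, $P(Z_j\in A)=kP(U_1\in A,\ U_1\text{ is sent to }y_j)=\int_Ab_j\,d\lambda$. $\square$

### 2.1. Log-concavity

For $y\in M$, let $\Omega_y$ be the convex set of tangent vectors at $y$ whose component in each factor has length less than $\pi$. The map $\exp_y$ is a diffeomorphism from $\Omega_y$ onto a set of full measure, and $\rho(y,\exp_yv)=|v|$. In these *normal coordinates*, $\lambda$ has density proportional to

$$J(v)=\prod_i\left(\frac{\sin|v^{(i)}|}{|v^{(i)}|}\right)^{d_i-1},$$

where $v^{(i)}$ is the component of $v$ in the $i$'th factor, of dimension $d_i$. The function $J$ is log-concave, because $(\sin r)/r=\prod_{l\ge1}\{1-r^2/(\pi l)^2\}$.

The next lemma is the non-negative cross-curvature property of Kim and McCann (2012). We include a short proof.

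**2.2. Lemma.** *For $y,y'\in M$, the function $v\mapsto|v|^2-\rho(\exp_yv,y')^2$ is convex on $\Omega_y$.*

*Proof.* The function is a sum over the factors, so we may take $M$ to be a single sphere. On the circle it equals $\max_{m\in\mathbb Z}\{v^2-(y+v-y'-2\pi m)^2\}$, a maximum of affine functions.

Now let $d\ge2$ and write $D=\rho^2/2$. For tangent vectors $p,\xi$ at a point $x$, with $|p|<\pi$, the function $D(\cdot,\exp_xp)$ has gradient $-p$ at $x$. Its Hessian has eigenvalue $1$ along $p$ and $|p|\cot|p|$ across $p$. By the partial fraction expansion of the cotangent, the Hessian form is

$$H_p(\xi)=|\xi|^2-2\sum_{l\ge1}\frac{|p|^2|\xi|^2-\langle p,\xi\rangle^2}{\pi^2l^2-|p|^2}.$$

As a function of $p$, each fraction is a squared seminorm divided by a positive concave function, and so is convex. Hence $H_p(\xi)$ is concave in $p$.

Take a segment $v+tw$, $0\le t\le1$, in $\Omega_y$ and put $x_t=\exp_y(v+tw)$. Suppose first that this curve avoids the antipode of $y'$. Fix $t_0$, let $x=x_{t_0}$, and let $\dot x,\ddot x$ be the velocity and covariant acceleration there. The function

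$$\Phi(p)=\frac{d^2}{dt^2}D(x_t,\exp_xp)\Big|_{t=t_0}=H_p(\dot x)-\langle p,\ddot x\rangle$$

is concave on $\Omega_x$. The gradient of $D(x_t,\cdot)$ at $y$ is $-(v+tw)$, whose second derivative in $t$ is zero. Thus $p_0=\exp_x^{-1}y$ is a critical point of $\Phi$, and so a maximum. It follows that

$$\frac{d^2}{dt^2}\{D(x_t,y)-D(x_t,y')\}\Big|_{t=t_0}=\Phi(p_0)-\Phi(\exp_x^{-1}y')\ge0.$$

The points $y'$ whose antipodes avoid the curve are dense, and convexity along the segment passes to the limit. $\square$

**2.3. Theorem.** *For any distinct nodes, put $V_j=\exp_{y_j}^{-1}Z_j$. Then $(V_1,\dots,V_k)$ has a log-concave density on $\mathbb R^{dk}$. In particular, $v\mapsto b_j(\exp_{y_j}v)J(v)$ is log-concave on $\Omega_{y_j}$ for each $j$.*

*Proof.* Almost surely, exactly one of the $k!$ orderings of the sample has the identity as its optimal matching. Hence $(Z_1,\dots,Z_k)$ has density $k!$, with respect to $\lambda^k$, on the set where the identity is optimal, and zero elsewhere. In normal coordinates this set is

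$$\mathcal V=\bigcap_\tau\Big\{v\in\prod_j\Omega_{y_j}:\ \sum_j\big[|v_j|^2-\rho(\exp_{y_j}v_j,y_{\tau(j)})^2\big]\le0\Big\}.$$

It is convex by Lemma 2.2. The joint density is proportional to $I_{\mathcal V}(v)\prod_jJ(v_j)$, and so is log-concave. Marginals of log-concave densities are log-concave (Prékopa, 1973). $\square$

We shall use log-concavity through the following inequality.

**2.4. Lemma.** *Let $V$ have a log-concave density, let $N$ be a seminorm and let $s>0$. If $P(N(V)>s)\le1/3$, then $P(N(V)>ts)\le2^{-t/2}$ for all $t\ge1$.*

*Proof.* See Borell (1974). $\square$

Write $\Delta_j=\rho(y_j,Z_j)=|V_j|$ and $\sigma_j^2=E[\Delta_j^2]$. Taking $s=\sqrt3\,\sigma_j$ shows that every Bernstein density has exponential tails on its own scale.

**2.5. Corollary.** *For any distinct nodes, $P(\Delta_j>t\sigma_j)\le2e^{-t/5}$ for all $j$ and $t>0$.*

### 2.2. The circular case and trigonometric moments

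Let $N_k$ be the centred cardinal B-spline of order $k$, that is the density of a sum of $k$ independent uniform variables on $[-1/2,1/2]$. Optimal matchings on the circle are known to preserve cyclic order, see e.g. Delon et al. (2010). This leads to an exact formula.

**2.6. Theorem.** *Let $M$ be the circle and $y_j=2\pi j/k$. Then each $V_j$ is distributed as the arithmetic mean of $k$ independent uniform variables on $(-\pi,\pi)$. Hence*

$$(2.3)\qquad b_j(y_j+v)=kN_k\Big(\frac{kv}{2\pi}\Big)\quad\text{for }|v|\le\pi,$$

*and the $p$'th trigonometric moment of a mixture $\sum_j\omega_jb_j$ is*

$$(2.4)\qquad\Big(\frac{\sin(\pi p/k)}{\pi p/k}\Big)^k\sum_{j=1}^k\omega_je^{2\pi ipj/k},\qquad p=1,2,\dots.$$

*Proof.* For $v\in\mathcal V$, put $x_j=y_j+v_j\in\mathbb R$, $x_{k+1}=x_1+2\pi$ and $y_{k+1}=y_1+2\pi$. Circular distance is at most the distance between any real representatives.

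Comparing the identity with the exchange of two neighbouring nodes therefore gives $(x_{j+1}-x_j)(y_{j+1}-y_j)\ge0$. Comparing it with the two cyclic shifts gives $\sum v_j^2\le\sum(v_j\pm2\pi/k)^2$. Thus $\mathcal V$ is contained in the set

$$x_1\le\dots\le x_k\le x_1+2\pi,\qquad\Big|\sum_jv_j\Big|\le\pi.$$

Here the spacings range over a simplex of volume $(2\pi)^{k-1}/(k-1)!$ and, given the spacings, $x_1$ ranges over an interval of length $2\pi/k$. The total volume is $(2\pi)^k/k!$, which is also the volume of $\mathcal V$. The two sets therefore agree up to a null set.

It follows that the scaled spacings $S_j=(x_{j+1}-x_j)/(2\pi)$ are uniform on the unit simplex, and that $W=\sum V_j/(2\pi)$ is independent of them and uniform on $[-1/2,1/2]$. Since $V_{j+1}-V_j=2\pi(S_j-1/k)$,

$$\frac{kV_1}{2\pi}=W+\frac{k-1}2-\sum_{j=1}^k(k-j)S_j.$$

By the Hermite–Genocchi formula for divided differences, as in Curry and Schoenberg (1966), the last sum has moment generating function $\{(e^t-1)/t\}^{k-1}$. Hence $kV_1/(2\pi)$ has density $N_k$. Rotational symmetry gives the same law for every $V_j$, and (2.3) and (2.4) follow. $\square$

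Every mixture of these densities has $k-2$ continuous derivatives around the whole circle, whatever its weights.

### 2.3. Asymptotic properties

Corollary 2.5 does not compare the widths $\sigma_j$ of different densities. On a sphere there is in general no symmetry between the nodes, and a bound on the total cost leaves room for some very wide densities. We rule this out for random nodes by applying Theorem 2.3 to each of the two samples in turn.

In this subsection, the nodes $Y=(Y_1,\dots,Y_k)$ are a uniform sample independent of $U=(U_1,\dots,U_k)$, and probabilities refer to both. Put $\Delta_j=\rho(Y_j,Z_j)$ and $h=h_k=E[\Delta_1^2]^{1/2}$. It is known that

$$(2.5)\qquad h_k\asymp k^{-1/2}\ \ (d=1),\qquad h_k\asymp(\log k/k)^{1/2}\ \ (d=2),\qquad h_k\asymp k^{-1/d}\ \ (d\ge3),$$

see Ajtai et al. (1984), Ambrosio, Stra and Trevisan (2019) and Borda (2023). The proofs in this subsection need only

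$$(2.6)\qquad kh^d\ge c,$$

which holds because $P(\Delta_1\le r)\le P(\min_i\rho(Y_1,U_i)\le r)\le Ckr^d$.

For $z\in M$ and $0<a<1$, define

$$T_a(z)=\max_j\frac{\Delta_j/h}{\{1+\rho(z,Y_j)/h\}^a},\qquad T_a'(z)=\max_j\frac{\Delta_j/h}{\{1+\rho(z,Z_j)/h\}^a}.$$

Neither quantity depends on how the samples are labelled. They have the same distribution, and it does not depend on $z$.

Firstly, we show that $T_a$ is bounded in probability for one value of $a$. This rests on the familiar observation that a long edge forces other long edges near it.

**2.7. Lemma.** *If $\Delta_j\ge\delta>0$, there is a point $w$ with $\rho(w,Y_j)=\delta/2$ such that every node $Y_i\in B(w,\delta/10)$ has $\Delta_i>\delta/10$.*

*Proof.* Take $w$ on a shortest geodesic from $Y_j$ to $Z_j$. If $Y_i\in B(w,\delta/10)$ and $\Delta_i\le\delta/10$, then

$$\rho(Y_i,Z_j)^2+\rho(Y_j,Z_i)^2\le(\Delta_j-0.4\delta)^2+(0.7\delta)^2<\Delta_j^2.$$

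Exchanging the two partners would reduce the cost, which is impossible. $\square$

**2.8. Lemma.** *Let $a_0=(d+1)/(d+2)$. Then $P(T_{a_0}(z)>s)\le C/s^2$ for $s\ge1$.*

*Proof.* For $\delta\le\operatorname{diam}M$, call a ball $B$ of radius $\delta/20$ *bad* if every node in it has $\Delta_i>\delta/10$. Fix such a ball and let $\mu=k\lambda(B)$. By (2.1) and (2.6), $\mu\ge c(\delta/h)^d$.

The measure $A\mapsto E[\Delta_1^2I_A(Y_1)]$ is invariant under isometries, so it equals $h^2\lambda$. Thus $\sum_{Y_i\in B}\Delta_i^2$ has mean $\mu h^2$. If $B$ is bad, then either it holds fewer than $\mu/2$ nodes or this sum is at least $\mu\delta^2/200$. The Chernoff and Markov inequalities give

$$(2.7)\qquad P(B\text{ is bad})\le e^{-\mu/8}+200h^2/\delta^2\le Ch^2/\delta^2.$$

Now suppose that $T_{a_0}(z)>s$, and put $\delta_l=sh2^{la_0}$. For some $j$ and some integer $l\ge0$,

$$2^l\le1+\rho(z,Y_j)/h<2^{l+1}\qquad\text{and}\qquad\Delta_j>\delta_l.$$

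In particular $\delta_l\le\operatorname{diam}M$. For each $l$, fix in advance a maximal $\delta_l/20$-separated subset of $B(z,2^{l+1}h+\delta_l)$. It has at most $C2^{l(1-a_0)d}$ points. By Lemma 2.7, one of them is the centre of a bad ball of radius $\delta_l/20$. Since $(1-a_0)d-2a_0=-1$, (2.7) gives

$$P(T_{a_0}(z)>s)\le\sum_{l\ge0}C2^{l(1-a_0)d}s^{-2}2^{-2la_0}\le C/s^2.\qquad\square$$

Secondly, we show that boundedness in probability already implies stretched exponential tails. This is the step that uses log-concavity.

**2.9. Lemma.** *Let $0<a<1$, and suppose that $P(T_a(z)>s_0)\le1/18$ for some $s_0\ge1$. Then, with constants depending only on $a$ and $s_0$,*

$$P(T_a(z)>u)\le C\exp\big(-cu^{(1-a)/(2-a)}\big)\quad\text{for }u>0.$$

*Proof.* Write $T=T_a(z)$ and $T'=T'_a(z)$. We claim that, for $s\ge1$,

$$(2.8)\qquad T'\le s\quad\text{implies}\quad T\le\phi(s)\overset{\rm def}{=}(2s)^{1/(1-a)}.$$

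Indeed, put $\delta=\Delta_j/h$ and $r=\rho(z,Y_j)/h$. The triangle inequality gives $\delta\le s(1+r+\delta)^a$. If $\delta\le1+r$, then $\delta\le2s(1+r)^a$. Otherwise $\delta\le2s\delta^a$, so that $\delta\le\phi(s)$. This proves (2.8).

Given $Y$, the variable $T$ is a norm of the log-concave vector in Theorem 2.3. Given $U$, we may regard $U$ as the nodes and $Y$ as the sample, and then $T'$ is a norm of a log-concave vector. Lemma 2.4 therefore applies to both conditional laws.

Let $G=\{\mathbf u:P(T'>s_0\mid U=\mathbf u)\le1/3\}$. As $T'$ has the law of $T$, Markov's inequality gives $P(U\notin G)\le1/6$. For $t\ge1$, Lemma 2.4 gives

$$P(U\in G,\ T'>ts_0)\le2^{-t/2}.$$

Let $H=\{\mathbf y:P(U\in G,\ T'>ts_0\mid Y=\mathbf y)\le1/6\}$. Then $P(Y\notin H)\le6\cdot2^{-t/2}$. Since $U$ and $Y$ are independent, (2.8) shows that, for $\mathbf y\in H$,

$$P(T>\phi(ts_0)\mid Y=\mathbf y)\le P(T'>ts_0\mid Y=\mathbf y)\le\tfrac16+P(U\notin G)\le\tfrac13.$$

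A second application of Lemma 2.4, now given $Y$, yields

$$P\big(T>t\,\phi(ts_0)\big)\le7\cdot2^{-t/2}.$$

The result follows, because $t\phi(ts_0)$ is a constant multiple of $t^{(2-a)/(1-a)}$. $\square$

These lemmas lead to our main concentration result.

**2.10. Theorem.** *Let $M$ be a finite product of unit spheres and let $0<\gamma<1/2$. There are constants $c,C>0$, depending only on $M$ and $\gamma$, such that the optimal matching of two independent uniform samples of any size $k\ge2$ satisfies*

$$P(\Delta_1>th_k)\le C\exp(-ct^\gamma)\quad\text{for all }t>0.$$

*Proof.* By Lemmas 2.8 and 2.9, $P(T_{a_0}(z)>u)\le C\exp(-cu^{\gamma_0})$ for every $z$, where $\gamma_0=1/(d+3)$.

Choose $a\in(0,1)$ with $(1-a)/(2-a)=\gamma$, and let $\mathcal Z$ be a maximal $h$-separated subset of $M$. Each $Y_j$ lies within distance $h$ of some $z'\in\mathcal Z$. For this point, $\Delta_j/h\le2T_{a_0}(z')$ and $1+\rho(z,z')/h\le2\{1+\rho(z,Y_j)/h\}$. Hence

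$$T_a(z)\le4\max_{z'\in\mathcal Z}\frac{T_{a_0}(z')}{\{1+\rho(z,z')/h\}^a}.$$

At most $C2^{ld}$ points of $\mathcal Z$ satisfy $2^l\le1+\rho(z,z')/h<2^{l+1}$. Therefore

$$P(T_a(z)>4s)\le C\sum_{l\ge0}2^{ld}\exp\{-c(s2^{la})^{\gamma_0}\}.$$

The right hand side does not depend on $k$ and tends to zero as $s\to\infty$. Lemma 2.9 now applies with this $a$, and gives $P(T_a(z)>u)\le C\exp(-cu^\gamma)$.

It remains to pass from a fixed location to a node. Let $q=\lambda(B(z,h))$, and let $\nu(z)$ be the number of nodes in $B(z,h)$. By (2.1) and (2.6), $kq\ge c$, so that $E[\nu(z)^2]\le C(kq)^2$. If $Y_1\in B(z,h)$ and $\Delta_1>2uh$, then $T_a(z)>u$. Exchangeability of the nodes and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
qP(\Delta_1>2uh)&=\int P\big(\Delta_1>2uh,\ Y_1\in B(z,h)\big)\,\lambda(dz)\\
&\le\frac1k\int E\big[\nu(z)I\{T_a(z)>u\}\big]\,\lambda(dz)\ \le\ Cq\exp(-cu^\gamma/2).\qquad\square
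\end{aligned}
$$

**2.11. Corollary.** *In the setting of Theorem 2.10, let $2\le p<\infty$ and $\varepsilon,A>0$. With constants depending only on these numbers and on $M$,*

$$(2.9)\qquad E[\Delta_1^p]^{1/p}\le Ch_k,\qquad E\big[\max_j\Delta_j^p\big]^{1/p}\le Ch_k(\log k)^{2+\varepsilon}.$$

*Also, with probability at least $1-k^{-A}$, the nodes are such that every $b_j$ gives mass at least $1-k^{-A}$ to the ball of radius $Ch_k(\log k)^{2+\varepsilon}$ about $Y_j$.*

*Proof.* Take $\gamma=1/(2+\varepsilon)$. A union bound gives $P(\max_j\Delta_j>th_k)\le Ck\exp(-ct^\gamma)$, and integrating the tail bounds gives (2.9). When $t$ is a large multiple of $(\log k)^{2+\varepsilon}$, this probability is at most $k^{-2A}$. The last statement follows from Markov's inequality applied to the conditional probability given $Y$. $\square$

By the definition of $h_k$ and Jensen's inequality, every rule for matching the two samples has expected average $p$'th power cost at least $h_k^p$. Thus the least squares matching is optimal up to a constant for each finite $p\ge2$, and its longest edge is optimal up to the logarithmic factor.

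Nor can other nodes give densities of smaller order of average width. For any fixed nodes, let $(Z'_j)$ be an independent copy of $(Z_j)$. The pairs $(Z_j,Z'_j)$ match two independent uniform samples, so that $h_k^2\le4k^{-1}\sum_j\sigma_j^2$.

## 3. Estimation with directional Bernstein densities

Suppose that $\theta_1,\dots,\theta_n$ are an independent sample from a density $f$ on $M$. By (2.2), each observation can be shared among the nodes in the proportions $b_j(\theta_i)/k$, as in Durrmeyer's version of the Bernstein operator. This gives the estimator

$$(3.1)\qquad\hat f(\theta)=\sum_{j=1}^k\hat\omega_jb_j(\theta),\qquad\hat\omega_j=\frac1{nk}\sum_{i=1}^nb_j(\theta_i).$$

The weights are non-negative and sum to one, so $\hat f$ is a continuous density for every sample. Equivalently, $\hat f(\theta)=n^{-1}\sum_iK(\theta,\theta_i)$, where

$$K(\theta,\theta')=\frac1k\sum_jb_j(\theta)b_j(\theta').$$

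This kernel integrates to one in each argument, and $K\le\max_j\|b_j\|\le k$, where $\|\cdot\|$ is the maximum norm.

### 3.1. Asymptotic properties

Firstly, consider the circle, where the estimator is explicit.

**3.1. Theorem.** *Let $M$ be the circle, with $k\ge3$ equally spaced nodes, and let $f$ be twice continuously differentiable. Then, for every $\theta$,*

$$E\big[(\hat f(\theta)-f(\theta))^2\big]\le\frac{\pi^4\|f''\|^2}{9k^2}+\frac{\sqrt{2k}\,\|f\|}n.$$

*For $k\asymp n^{2/5}$, the mean squared error is $O(n^{-4/5})$ uniformly in $\theta$.*

*Proof.* By (2.3), $E[\hat f(\theta)]=E[f(\theta+\xi+V_1)]$, where $\xi$ is independent of $V_1$ and equals $2\pi j/k-\theta$ with probability $N_k(j-k\theta/(2\pi))$, for $j\in\mathbb Z$.

The Fourier transform of $N_k$ has zeros of order $k$ at the non-zero multiples of $2\pi$. By Poisson summation, $\xi$ therefore has the same mean $0$ and variance $\pi^2/(3k)$ as $V_1$. Taylor's theorem bounds the absolute bias by $\pi^2\|f''\|/(3k)$.

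The inequality $\pi^{-1}\int_{\mathbb R}|(\sin t)/t|^kdt\le\sqrt{2/k}$ of Ball (1986) gives $\|N_k\|\le\sqrt{2/k}$. Hence $K\le\sqrt{2k}$, and the variance is at most $n^{-1}\int K(\theta,\cdot)^2f\,d\lambda\le\sqrt{2k}\,\|f\|/n$. $\square$

For irregular nodes, the first order term of the bias need not vanish, but it can be averaged away. Let $\bar f$ be the mean of the estimators (3.1) over $m$ independent uniform sets of $k$ nodes, drawn independently of the data.

**3.2. Theorem.** *Let $f$ be twice continuously differentiable on $M$, let $2\le k\le n$ and let $2\le p<\infty$. Then, for every $\theta$,*

$$E\big[|\bar f(\theta)-f(\theta)|^p\big]^{1/p}\le C\Big(h_k^2+\frac{h_k}{\sqrt m}+\sqrt{\frac kn}\Big),$$

*where the expectation is over both data and nodes, and $C$ depends only on $M$, $p$ and bounds for $f$ and its first two derivatives.*

*Proof.* Let $\bar K$ be the expectation of $K$ over one set of nodes. It is invariant under isometries, so $\int\rho(\theta,\theta')^p\bar K(\theta,\theta')\lambda(d\theta')$ does not depend on $\theta$. Integrating over $\theta$, and using the triangle inequality through $Y_j$ and then (2.9), we find

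$$(3.2)\qquad\int\rho(\theta,\theta')^p\bar K(\theta,\theta')\,\lambda(d\theta')\le2^pE[\Delta_1^p]\le Ch_k^p.$$

Let $\eta=\int K(\theta,\cdot)f\,d\lambda-f(\theta)$ be the bias given one set of nodes. Since $f$ is Lipschitz, Jensen's inequality and (3.2) give $E[|\eta|^p]\le Ch_k^p$.

The reflection $\exp_\theta v\mapsto\exp_\theta(-v)$ is an isometry of $M$, so it preserves $\bar K(\theta,\cdot)$. Also, $|f(\exp_\theta v)+f(\exp_\theta(-v))-2f(\theta)|\le C|v|^2$. Hence $|E[\eta]|\le Ch_k^2$. By Rosenthal's inequality, the mean of $m$ independent copies of $\eta$ has $L^p$ norm at most $C(h_k^2+h_k/\sqrt m)$.

Finally, given all the nodes, $\bar f(\theta)$ is the mean of $n$ independent variables in $[0,k]$, each with second moment at most $k\|f\|$. Rosenthal's inequality bounds its centred $L^p$ norm by $C\{(k/n)^{1/2}+(k/n)^{1-1/p}\}\le C\sqrt{k/n}$. $\square$

Take $m\ge h_k^{-2}$ and use (2.5). For $d\ge3$, the choice $k\asymp n^{d/(d+4)}$ gives an error of order $n^{-2/(d+4)}$, the rate of second order kernel estimators. For $d=2$, the choice $k\asymp(n\log^2n)^{1/3}$ gives $(\log n/n)^{1/3}$, which exceeds the kernel rate by a logarithmic factor.

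## 4. Examples

### 4.1. Particular sets of nodes

On the ordinary sphere, take two antipodal nodes. The sample point nearer to $y_1$ is matched to $y_1$, so that $b_1(\theta)=1+\cos\rho(\theta,y_1)$ and $b_2=2-b_1$. These are the two linear beta densities in the height coordinate.

On the $d$-dimensional torus, take a regular grid with $k^{1/d}$ points in each coordinate. All the $b_j$ are then translates of one density, which is log-concave on $(-\pi,\pi)^d$ because $J=1$. The grid is within quadratic Wasserstein distance $Ck^{-1/d}$ of $\lambda$. By convexity, the expected squared distance from $\lambda$ to the empirical distribution of $U$ is at most $h_k^2$. Hence $\sigma_j\le Ch_k$, and Corollary 2.5 gives the stronger bound $P(\Delta_j>th_k)\le2e^{-ct}$.

### 4.2. Directional copulas

Let $(\theta_i,\varphi_i)$, $i=1,\dots,n$, be observations on $M\times M'$. Match each margin optimally to $n$ nodes, and let $R_i$ and $R_i'$ be the indices of the nodes assigned to the $i$'th pair. With $b_j$ and $b'_j$ the corresponding Bernstein densities of order $n$, put

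$$\hat c(\theta,\varphi)=\frac1n\sum_{i=1}^nb_{R_i}(\theta)\,b'_{R'_i}(\varphi).$$

By Lemma 2.1, this is a continuous density with exactly uniform margins. It is the directional counterpart of the empirical beta copula of Segers et al. (2017).

For two circular variables without ties and equally spaced nodes, $\hat c$ is explicit by (2.3). A change of origin in either variable shifts its ranks cyclically, and so only rotates $\hat c$.

## 5. Conclusions

We have shown that optimal matching gives continuous Bernstein densities on the circle, torus and sphere which are log-concave in normal coordinates. This shape property controls the individual edges of the matching between two uniform samples. Several questions remain.

Firstly, Theorem 2.10 requires both samples to be uniform. It does not cover deterministic grids on a sphere or samples from other densities, and we do not expect the range $\gamma<1/2$ to be sharp.

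Secondly, the logarithmic loss in dimension two comes from the crude bound $b_j\le k$. A suitable lower bound on the spread of each density would remove it.

Finally, in dimension two or more we have no general closed form for the $b_j$, and they must be evaluated by simulating assignment problems. Their numerical performance relative to kernel methods has not been studied here.
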